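# A SHORT PROOF OF THE TWO-TIMESCALE GUARANTEE FOR HETEROGENEOUS ENERGY STORAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batteries of different speeds can be dispatched in real time by Lyapunov optimization. Gupta and Kekatos analyzed such a scheme for one slow and one fast lossless battery under bounded marginal prices. With suitably tuned parameters, the scheme respects the battery capacities. If the data are also iid and each subproblem is solved exactly, its average cost is within an explicit gap of the optimum. Their proof rests on the existence of an optimal stationary policy. A self-contained proof with the same constants is given here. Every period of the scheme is compared with every period of an arbitrary feasible causal policy run on an independent copy of the data, and both sides telescope. No relaxed problem, stationary policy, or convexity is needed. An example shows that the gap cannot be reduced by a constant factor uniformly over the admissible parameters.

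***Index Terms***— Energy storage, drift-plus-penalty, coupling.

## 1. INTRODUCTION

A battery ties each decision to all later ones through its state of charge (SoC). Lyapunov schemes break this tie by using the SoC to put a price on stored energy [2], [3]. Building on [4] and [5], Gupta and Kekatos [1] applied the idea to two batteries on different timescales. Their main result consists of a feasibility guarantee and a suboptimality bound.

The known proofs of such bounds fall into three groups. The first relaxes the capacity constraints to time averages and compares the scheme with an optimal stationary policy for the relaxation. This is the route of [1], [2], and [6]. That such a policy exists is a separate theorem, proved by a convexity and limiting argument over achievable expectations [7, Thm. 4.5]. The second group reads the scheme as a stochastic subgradient method on a dual problem and applies weak duality [8], [9]. It includes the analyses of online allocation in [10] and of battery degradation in [11]. The third group compares the scheme with lookahead policies along sample paths [7], at the price of a gap that grows with the lookahead.

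This note proves the result of [1], for bounded marginal prices and iid periods, by comparing the scheme directly with the competing policy. The cost bound is a single inequality averaged over two time indices. Feasibility follows from a comparison with leaving the battery idle, which replaces the six cases of [1]. No outside result is invoked.

The closest arguments are those of the second group. In substance, Lemma 1 below is weak duality stated between two policies, and no new principle is claimed. The saving is that no relaxation or dual problem has to be set up and then related to the original problem. The quadratic telescoping is standard [7], and the sign test for feasibility goes back to [2]. That a fixed price on stored energy cancels from a balanced schedule is also used in [12], and independent copies are familiar from symmetrization in learning theory.

## 2. MICROGRID MODELING

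The model is that of [1]. Period $n$ consists of the slots $\mathcal T_n:=\{nT,\dots,nT+T-1\}$. The slow battery is charged by $B_n$ once per period, and the fast battery by $b_t$ in every slot:

$$S_{n+1}=S_n+B_n,\qquad s_{t+1}=s_t+b_t. \tag{1}$$

An amount $E_n$, bought ahead of time, is delivered evenly over period $n$. The decisions and the SoCs are limited by

$$B_n\in[\underline B,\bar B],\quad b_t\in[\underline b,\bar b],\quad E_n\in[\underline E,\bar E], \tag{2a}$$

$$S_n\in[\underline S,\bar S],\quad s_t\in[\underline s,\bar s]. \tag{2b}$$

Both rate intervals contain zero, since otherwise no schedule is feasible. The initial SoCs are fixed and satisfy (2b). With net load $\ell_t$, time-ahead cost $C_n$, and real-time cost $c_t$, period $n$ costs

$$f_n:=C_n(B_n+E_n)+\sum_{t\in\mathcal T_n}c_t(\ell_t+b_t-E_n/T). \tag{3}$$

Two assumptions are used.

**(A1)** Over the range of possible purchases, the difference quotients of $C_n$ lie in $[\underline G,\bar G]$, and those of $c_t$ lie in $[\underline g,\bar g]$.

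**(A2)** The period data $\omega_n:=(C_n,\{c_t,\ell_t\}_{t\in\mathcal T_n})$ are iid across $n$, and the costs are integrable.

Assumption (A1) holds for the convex costs of [1], whose subgradients lie in these intervals. Assumption (A2) covers the iid setting of [1] and also allows dependence within a period.

## 3. PROBLEM FORMULATION

A policy is *causal* if it chooses $(B_n,E_n)$ from the earlier periods and $C_n$, and chooses $b_t$ from the data up to slot $t$. It may use independent randomization. It is *feasible* if it satisfies (1)–(2). Its cost per slot over $N$ periods is

$$J_N:=\frac1{NT}\sum_{n=0}^{N-1}\mathbb E[f_n].$$

Let $\phi_1^*$ be the infimum of $\limsup_N J_N$ over feasible causal policies.

Fix a weight $V>0$ and shifts $\Gamma,\gamma$. Collect the shifted SoCs and the net charges of period $n$ in the vectors

$$z_n=(X_n,x_n):=(S_n+\Gamma,\ s_{nT}+\gamma),\qquad u_n:=\Big(B_n,\sum_{t\in\mathcal T_n}b_t\Big),$$

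so that $z_{n+1}=z_n+u_n$. The scheme of [1] minimizes the expected value of $z_n^\top u_n+Vf_n$ within each period and ignores (2b). To write it out, define for a constant vector $z=(X,x)$

$$H(E;X,C):=\min_{B\in[\underline B,\bar B]}\ XB+VC(B+E), \tag{4}$$

$$F_t(E;x):=\min_{b\in[\underline b,\bar b]}\ xb+Vc_t(\ell_t+b-E/T), \tag{5}$$

$$Q(E;z,C):=H(E;X,C)+\mathbb E\Big[\sum_{t\in\mathcal T_n}F_t(E;x)\,\Big|\,C_n=C\Big]. \tag{6}$$

By (A2), $Q$ does not depend on $n$. When the slots are iid and independent of $C_n$, it is the objective in [1, eq. (9)].

> **Algorithm 1** (the scheme of [1]). In each period $n$:
> 1. Observe $C_n$, and let $E_n$ minimize $Q(\,\cdot\,;z_n,C_n)$ over $[\underline E,\bar E]$.
> 2. Let $B_n$ attain $H(E_n;X_n,C_n)$.
> 3. In each slot $t\in\mathcal T_n$, observe $(c_t,\ell_t)$ and let $b_t$ attain $F_t(E_n;x_n)$.

The minima are attained by (A1), and ties may be broken by any measurable causal rule. In [1], Step 1 is computed by stochastic approximation, and the analysis takes the result to be an exact minimizer. The same convention is adopted here, and Remark 2 covers inexact solutions. Let $\hat\phi_1$ denote $\limsup_N J_N$ under Alg. 1.

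## 4. ALGORITHM PERFORMANCE

Feasibility is treated first. It holds on every sample path.

**Proposition 1.** *Under (A1), the decisions of Alg. 1 are feasible if*

$$-V\underline G+\bar B-\bar S\ \le\ \Gamma\ \le\ -V\bar G+\underline B-\underline S, \tag{7a}$$

$$-V\underline g+T\bar b-\bar s\ \le\ \gamma\ \le\ -V\bar g+T\underline b-\underline s. \tag{7b}$$

*Proof of Prop. 1.* The minimizer $b_t$ of (5) does no worse than $b=0$. Hence $b_t(x_n+Vg)\le0$ for some difference quotient $g\in[\underline g,\bar g]$ of $c_t$. Together with (7b), this gives

$$b_t>0\ \Rightarrow\ s_{nT}\le -V\underline g-\gamma\le\bar s-T\bar b,$$

$$b_t<0\ \Rightarrow\ s_{nT}\ge -V\bar g-\gamma\ge\underline s-T\underline b.$$

Thus a period containing a charge starts with room for $T$ full charges, and a period containing a discharge starts with energy for $T$ full discharges. Neither limit can be crossed in any slot. The slow battery is the same argument with one slot, using (4) and (7a). ∎

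Under the capacity assumptions $\bar S-\underline S\ge\bar B-\underline B$ and $\bar s-\underline s\ge T(\bar b-\underline b)$ of [1], shifts satisfying (7) exist exactly when

$$V\le\bar V:=\min\left\{\frac{(\bar S-\underline S)-(\bar B-\underline B)}{\bar G-\underline G},\ \frac{(\bar s-\underline s)-T(\bar b-\underline b)}{\bar g-\underline g}\right\},$$

where a ratio with zero denominator is read as $+\infty$.

Now take any feasible causal policy, and run it on an independent copy of the data. This leaves its expected costs unchanged. Primes mark its quantities, and unprimed quantities belong to Alg. 1.

**Lemma 1.** *Under (A1)–(A2), for all periods $n$ and $m$,*

$$\mathbb E[z_n^\top u_n+Vf_n]\ \le\ \mathbb E[z_n]^\top\mathbb E[u'_m]+V\,\mathbb E[f'_m]. \tag{8}$$

*Proof of Lemma 1.* We have

$$\mathbb E[z_n^\top u_n+Vf_n]\overset{(a)}{=}\mathbb E\big[\min_E Q(E;z_n,C_n)\big]\overset{(b)}{=}\mathbb E\big[\min_E Q(E;z_n,C'_m)\big]\overset{(c)}{\le}\mathbb E[z_n^\top u'_m+Vf'_m].$$

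Step (a) is the definition of Alg. 1. Step (b) holds because $C_n$ and $C'_m$ have the same law and each is independent of $z_n$.

For (c), the primed charges are candidates in (4) and (5) at $E=E'_m$. Given $C'_m$, causality makes the real-time data of that period independent of $(z_n,E'_m)$. Hence the conditional mean of $z_n^\top u'_m+Vf'_m$ given $(z_n,E'_m,C'_m)$ is at least $Q(E'_m;z_n,C'_m)$.

Finally, $z_n$ is independent of $u'_m$, which gives (8). ∎

Let $K_B:=\max\{\underline B^2,\bar B^2\}$ and $K_b:=\max\{\underline b^2,\bar b^2\}$. Let $Z$ be the largest Euclidean norm of $(S+\Gamma,s+\gamma)$ over the SoCs allowed by (2b).

**Proposition 2.** *Under (A1)–(A2) and (7), every feasible causal policy and every $N\ge1$ satisfy*

$$J_N\le J'_N+\frac{K_B}{2TV}+\frac{TK_b}{2V}+\frac{5Z^2}{2TVN}. \tag{9}$$

*Consequently,*

$$\phi_1^*\le\hat\phi_1\le\phi_1^*+\frac{K_B}{2TV}+\frac{TK_b}{2V}. \tag{10}$$

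*Proof of Prop. 2.* Both policies are feasible, so $\|z_n\|\le Z$ and $\|z'_m\|\le Z$. Also $\|u_n\|^2\le K:=K_B+T^2K_b$. The charges on both sides of (8) telescope:

$$\sum_{n<N}z_n^\top u_n=\frac12\Big(\|z_N\|^2-\|z_0\|^2-\sum_{n<N}\|u_n\|^2\Big)\ge-\frac{Z^2+NK}{2}, \tag{11}$$

$$\Big\|\sum_{m<N}u'_m\Big\|=\|z'_N-z'_0\|\le2Z.$$

Averaging (8) over all pairs $0\le n,m<N$ therefore gives

$$VTJ_N-\frac K2-\frac{Z^2}{2N}\ \le\ VTJ'_N+\frac{2Z^2}{N},$$

which is (9). For the upper bound in (10), take the upper limit in $N$ and then the infimum over policies. The lower bound holds because Alg. 1 is itself feasible and causal. ∎

Choosing $V=\bar V$ in (10) gives [1, Prop. 2]. The proof is now complete, and the following remarks are extensions.

**Remark 1** (Unequal rates). In (10), $K_B$ and $K_b$ can be lowered to $|\underline B|\bar B$ and $|\underline b|\bar b$. As in the variance bound of [13], the inequality $(\bar B-B_n)(B_n-\underline B)\ge0$ gives

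$$B_n^2\le|\underline B|\bar B+(\underline B+\bar B)B_n.$$

The last term has bounded partial sums by Prop. 1. The same applies to the second entry of $u_n$, which lies in $[T\underline b,T\bar b]$. It remains to use these two estimates in (11).

**Remark 2** (Inexact planning). The proof of Prop. 1 works for any $E_n\in[\underline E,\bar E]$. Suppose Step 1 is causal and misses the minimum of $Q$ by at most $\epsilon$ in expectation. Then (a) becomes an inequality with an added $\epsilon$, and the upper bounds (9)–(10) grow by $\epsilon/(TV)$.

**Remark 3** (Refreshing the fast queue). The listing in [1] can also be read as using $y_t:=s_t+\gamma$ in place of $x_n$ in Step 3. Both propositions hold for this version too. Feasibility follows from the same sign test, applied slot by slot.

For the cost, let $t=nT+\tau$, so that $|y_t-x_n|\le\tau\sqrt{K_b}$. Comparing $b_t$ with a minimizer of $F_t(E_n;x_n)$ gives

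$$\tfrac12(y_{t+1}^2-y_t^2)+Vc_t(\ell_t+b_t-E_n/T)\le F_t(E_n;x_n)+(\tau+\tfrac12)K_b.$$

Sum over $\tau$, noting that $\sum_{\tau<T}(\tau+\frac12)=T^2/2$, and add the slow battery to get

$$\mathbb E\big[\tfrac12\|z_{n+1}\|^2-\tfrac12\|z_n\|^2+Vf_n\big]\le\mathbb E\big[\min_E Q(E;z_n,C_n)\big]+K/2.$$

Steps (b) and (c) are unchanged, so averaging over $n$ and $m$ yields (9) again.

## 5. AN ANALYTICAL TEST

An instance that can be solved by hand shows that the short argument gives away no constant factor. Let $\ell_t=0$ and $\underline E=\bar E=0$. Let all costs be linear, with independent prices equal to $1$ or $3$ with probability $1/2$ each. Set $\bar B=-\underline B=1$ and $\bar b=-\underline b=1/T$. Both SoCs start at $1$ and range over $[0,M]$ for an integer $M\ge3$. Choose $0<V<1/2$ and $\Gamma=\gamma=-2V-3/2$, which satisfy (7).

When a period starts at SoC $1$, the coefficient of the charge in (4) or (5) is $-\frac12\pm V<0$. At SoC $2$, it is $\frac12\pm V>0$. Under Alg. 1, both batteries therefore alternate between these two levels regardless of prices, and $\hat\phi_1=0$.

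Compare this with the policy that buys at full rate at price $1$ and sells at full rate at price $3$, whenever the capacity permits. Its SoCs are symmetric random walks on $M+1$ and $MT+1$ levels, with uniform stationary laws. Its long-run costs per period are $-M/(M+1)$ for the slow battery and $-MT/(MT+1)$ for the fast one. Hence

$$\hat\phi_1-\phi_1^*\ \ge\ \frac{2M}{T(M+1)},$$

whereas the gap allowed by (10) is $1/(TV)$. The ratio of the former to the latter is $2VM/(M+1)$, which tends to one as $V\uparrow1/2$ and $M\to\infty$. Thus, for every $T$, the gap in (10) cannot be multiplied by a constant below one and remain valid for all admissible parameters. The example uses $V<\bar V$ and does not address sharpness at $V=\bar V$.

## 6. REFERENCES

[1] S. Gupta and V. Kekatos, "Real-time operation of heterogeneous energy storage units," in *Proc. IEEE Global Conf. on Signal and Information Processing*, 2016.

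[2] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," in *Proc. ACM SIGMETRICS*, 2011, pp. 221–232.

[3] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," *IEEE Trans. Power Syst.*, vol. 31, no. 3, pp. 1729–1743, 2016.

[4] Y. Yao, L. Huang, A. Sharma, L. Golubchik, and M. J. Neely, "Data centers power reduction: A two time scale approach for delay tolerant workloads," in *Proc. IEEE INFOCOM*, 2012, pp. 1431–1439.

[5] X. Wang, X. Chen, T. Chen, L. Huang, and G. B. Giannakis, "Two-scale stochastic control for multipoint communication systems with renewables," arXiv:1602.08805, 2016.

[6] S. Gupta, V. Kekatos, and W. Saad, "Optimal real-time coordination of energy storage units as a voltage-constrained game," arXiv:1712.08554, 2017.

[7] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

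[8] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[9] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, no. 12, pp. 6369–6386, 2010.

[10] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," arXiv:2011.10124, 2020.

[11] J. Umenberger and A. Osguthorpe Rasmussen, "Robust and learning-augmented algorithms for degradation-aware battery optimization," arXiv:2601.17193, 2026.

[12] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[13] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, vol. 107, no. 4, pp. 353–357, 2000.
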